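# Preprocessing in Stochastic Programming: Directed Networks That Cannot Be Reduced, Even Approximately

Claude

*Autonomous unpublished manuscript*

**When the second stage of a stochastic program is an uncapacitated network, every transshipment node can be removed without changing the set of feasible supplies and demands. We show that directed networks with capacities admit no comparable reduction in the worst case, even if large errors are accepted. There is a constant $C$ such that, for all $\alpha\ge2$ and $k\ge\alpha^C$, some acyclic network with $k$ terminals, and at most two capacitated arcs on any path, has the following property. Every network that reproduces its feasible set within a factor $\alpha$ has at least $2^{k/\alpha^C}$ transshipment nodes, and at least $\alpha^{-C}$ times as many as the original. Thus $2^{\Omega(k)}$ nodes can be necessary for every fixed factor, and networks of polynomial size cannot guarantee a factor below some fixed power of $k$. The proof combines transitive closures with expander codes.**

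---

Consider a firm that must choose the sizes of its plants before it knows the demand at its markets. Each candidate decision is judged by solving a distribution problem for many outcomes, always on the same network of roads, ports and depots. That network may be huge although the plants and markets are few. It is then tempting to replace it, before any optimization is done, by a small network that looks the same from the plants and markets.

In two-stage form, the problem is

$$\min_{x\in X}\ \varphi(x)+\mathbb E\,[Q(\beta(x,\xi))],\qquad Q(\beta)=\inf\{dy \mid Ey=\beta,\ 0\le y\le c\}.$$

Here $E$ is the node-arc incidence matrix of a directed network $G$. The external flow $\beta$ depends on the decision $x$ and the outcome $\xi$, and vanishes outside a set $T$ of $k$ *terminals*. The other nodes are *transshipment nodes*. Let $P(G)\subseteq\mathbb R^T$ be the set of external flows for which the second stage is feasible. The induced constraints on $x$ say that $\beta(x,\xi)\in P(G)$ for every outcome.

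Wallace and Wets [22] studied the preprocessing of this problem when $c=\infty$, and later turned to finite capacities [23]. Without capacities, feasibility depends only on the transitive closure of the network, and their node removal disposes of all transshipment nodes. We ask how much of this survives when there are capacities and an error is allowed. Call a network $H$ with the same terminals an *$\alpha$-approximation* of $G$ if

$$P(G)\subseteq P(H)\subseteq\alpha P(G).$$

The nodes, arcs and capacities of $H$ are otherwise arbitrary, and there is no limit on the time spent finding them.

Our main result, Theorem 12, says that in the worst case very little survives. For an absolute constant $C$ and all $\alpha\ge2$, $k\ge\alpha^C$, we construct a directed network with $k$ terminals and $N$ transshipment nodes whose $\alpha$-approximations all have at least

$$N/\alpha^C\ \ge\ 2^{k/\alpha^C}$$

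transshipment nodes. For fixed $\alpha$, these networks have only $O(\log N)$ terminals, yet they cannot be shrunk by more than a constant factor.

In the algorithms literature, an $\alpha$-approximation is called a cut sparsifier of quality $\alpha$, or a mimicking network when $\alpha=1$. Hagerup et al. [8] showed that $2^{2^k}$ nodes suffice for $\alpha=1$. For the same exact problem, Krauthgamer and Rika [14] and Khan and Raghavendra [12] proved lower bounds of $2^{\Omega(k)}$; see also Karpov et al. [10]. Those bounds count degrees of freedom and depend on exact equality.

For undirected networks, Moitra [17] showed that all transshipment nodes can be removed at quality $O(\log k/\log\log k)$. Chuzhoy [5] and Kratsch and Wahlström [13] obtained sizes polynomial in the total capacity at the terminals, for integer capacities. Chen and Tan [3] proved a lower bound of $k^{\tilde\Omega(1/\varepsilon)}$ for quality $1+\varepsilon$ when $H$ must be obtained by merging nodes, and Chen, Tan and Yang [4] gave lower bounds for the multicommodity version. We know of no published superpolynomial lower bound for unrestricted cut sparsifiers of a fixed quality $\alpha>1$.

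Our argument uses the sets on which Wallace and Wets base their preprocessing: the nodes that reach a given node, and the nodes reached from it. We make many flows share little capacity, so that $H$ must have nodes for which both sets contain many terminals. We choose the reachability relation so that two such sets spell out a word that nearly belongs to an error-correcting code. Each flow crosses two bottlenecks, and the words found there differ by a step in an expander. The words present in $H$ are therefore partly closed under such steps, which forces them to be numerous.

Section 1 describes some reductions that are possible. Section 2 prepares the code, Section 3 builds the network, and Section 4 proves the lower bound. Section 5 shows that $2k^2$ scenarios already force it, even with small additive errors.

Throughout, capacities lie in $(0,\infty]$, and an arc is *capacitated* if its capacity is finite. As in [22], $F^*(v)$ is the set of nodes reachable from $v$ and $B^*(v)$ is the set of nodes that reach $v$; both contain $v$. A *list* may have repeated members, and $[m]=\{1,\dots,m\}$.

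## 1. Network Reductions

For disjoint $A,B\subseteq T$, let $\lambda_G(A,B)$ be the maximum flow from $A$ to $B$, with zero external flow at all other nodes. By the theorem of Gale [7] and Hoffman [9],

$$P(G)=\{\beta\mid \beta(T)=0,\ \ \beta(Y)\le\lambda_G(Y,T\setminus Y)\text{ for all }Y\subseteq T\},$$

where $\beta(Y)=\sum_{a\in Y}\beta(a)$.

**Proposition 1.** *$H$ is an $\alpha$-approximation of $G$ if and only if*

$$\lambda_G(A,B)\le\lambda_H(A,B)\le\alpha\lambda_G(A,B)$$

*for all disjoint $A,B\subseteq T$. It is enough to check the pairs with $A\cup B=T$.*

*Proof.* The value $\lambda_G(A,B)$ is the supremum of $\beta(A)$ over those $\beta\in P(G)$ that are nonnegative on $A$, nonpositive on $B$ and zero elsewhere. These side conditions define a cone, so the inclusions imply the inequalities. The converse follows from the Gale–Hoffman description. ■

In particular, one terminal reaches another in $H$ exactly when it does so in $G$.

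Complete node removal is always possible at a polynomial price. The following is a special case of a result of Devanur et al. [6].

**Proposition 2.** *Every network with $k\ge2$ terminals has a $(k^2/4)$-approximation without transshipment nodes.*

*Proof.* Join terminal $a$ to terminal $b$ by an arc of capacity $\lambda_G(a,b)$ whenever this is positive. Decomposing a maximum flow into paths gives

$$\lambda_G(Y,T\setminus Y)\le\sum_{a\in Y,\ b\in T\setminus Y}\lambda_G(a,b).$$

The sum is the corresponding cut value in the new network. It has at most $k^2/4$ terms, and none exceeds the left side. ■

For uncapacitated networks all these values are $0$ or $\infty$, and the reduction is exact.

The next case also behaves well. Suppose that no path contains more than one capacitated arc. Each capacitated arc then acts as a hyperarc, from the terminals that reach its tail along uncapacitated arcs to the terminals so reached from its head. The sparsification of directed hypergraphs by Oko, Sakaue and Tanigawa [18] gives a $(1+\varepsilon)$-approximation of size polynomial in $k/\varepsilon$. We shall see that two capacitated arcs per path are enough to rule this out.

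## 2. Codes and Clusters

This section constructs a code together with a short list of symmetries that mix its words rapidly.

We rely on one published theorem. The group $\Gamma_j=SL_3(\mathbb Z/2^j\mathbb Z)$ has order $168\cdot256^{j-1}$. Consider its Cayley graph with respect to the twelve elementary matrices with off-diagonal entry $\pm1$. This graph is connected, and the second largest eigenvalue of its normalized adjacency matrix is at most $1-\delta_0$, where $\delta_0>0$ is independent of $j$. This is Margulis's construction of expanders from property (T); see [16] and Lubotzky [15, Chapters 3 and 4].

Fix $j$, and write $\Gamma=\Gamma_j$ and $n=|\Gamma|$. Add twelve copies of the identity to the generators, so that the nontrivial eigenvalues lie in $[0,1-\delta_0/2]$. Choose $\ell$ with $(1-\delta_0/2)^\ell\le1/16$, and let $s_1,\dots,s_\Delta$ list the $\Delta=24^\ell$ products of length $\ell$. Every irreducible representation occurs in the regular one. Hence, in every finite-dimensional unitary representation of $\Gamma$, the operator $U=\Delta^{-1}\sum_i s_i$ satisfies

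$$\|U\psi\|\le\|\psi\|/16\quad\text{for all $\psi$ orthogonal to the $\Gamma$-invariant vectors.}\tag{1}$$

Fix a prime $p>\Delta$ and let $\mathbb F$ be the field with $p$ elements. Both $\Delta$ and $p$ are absolute constants, and $p$ does not divide $n$.

The code is an expander code in the sense of Tanner [21] and Sipser and Spielman [20], placed on a Cayley graph as in Kaufman and Wigderson [11]. A *position* is a pair $(\gamma,i)\in\Gamma\times[\Delta]$, and a *word* is a function from the positions to $\mathbb F$. The *checks* are the $2n$ elements of $\Gamma\times\{0,1\}$. Position $(\gamma,i)$ belongs to the two checks $(\gamma,0)$ and $(\gamma s_i,1)$.

A check $\kappa$ contains one position for each $i\in[\Delta]$, so a word $z$ has a restriction $z|_\kappa\in\mathbb F^\Delta$. We say that $z$ *satisfies* $\kappa$ if

$$\sum_{i=1}^{\Delta} i^{\,m}\,z|_\kappa(i)=0\qquad\text{for }0\le m<\Delta/4.\tag{2}$$

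By the Vandermonde determinant, a nonzero solution of (2) has more than $\Delta/4$ nonzero entries. A *codeword* satisfies all checks. A *near-codeword* violates at most $n/64$ of them. Let $\operatorname{dist}(z,z')$ be the number of checks $\kappa$ with $z|_\kappa\ne z'|_\kappa$. This is a metric.

**Proposition 3.** *The distance between two near-codewords is either at most $n/16$ or greater than $n/8$. The distance between two distinct codewords is greater than $n/8$.*

*Proof.* Let $Y$ be the set of checks at which $z$ and $z'$ differ, and suppose $|Y|\le n/8$. Let $Y_0,Y_1\subseteq\Gamma$ be its two parts. Let $\Gamma$ act on functions on $\Gamma$ by $(s\psi)(\gamma)=\psi(\gamma s)$. The number of positions with both checks in $Y$ is $\Delta\langle \mathbf 1_{Y_0},U\mathbf 1_{Y_1}\rangle$. Splitting off the constant parts and using (1), we bound it by

$$\Delta\left(\frac{|Y_0||Y_1|}{n}+\frac{\sqrt{|Y_0||Y_1|}}{16}\right)\le\Delta|Y|\left(\frac{|Y|}{4n}+\frac1{32}\right)\le\frac{\Delta|Y|}{16}.$$

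Every position at which $z$ and $z'$ differ has both checks in $Y$. A check in $Y$ satisfied by both words contains more than $\Delta/4$ such positions. If $b$ checks are violated by at least one of the words, then

$$(|Y|-b)\,\Delta/4\le2\cdot\Delta|Y|/16,$$

so $|Y|\le2b$. For near-codewords $b\le n/32$, and for codewords $b=0$. ■

By Proposition 3 and the triangle inequality, being at distance at most $n/16$ is an equivalence relation on near-codewords.

**Definition.** Its classes are called *clusters*. The set of clusters is $\mathcal Z$, and $[z]$ is the cluster of $z$.

This clustering is a known feature of expander codes, used for a different purpose by Anshu, Breuckmann and Nirkhe [2]. We do not need every cluster to contain a codeword.

The group $\Gamma$ acts on positions and checks by left multiplication of the first coordinate. It acts on words by $(hz)(\gamma,i)=z(h^{-1}\gamma,i)$, so that $(hz)|_{h\kappa}=z|_\kappa$. For $h\in\Gamma$ and a codeword $x$, the map $z\mapsto hz+x$ preserves distances and the number of violated checks. It therefore permutes the clusters. Translation by a nonzero codeword $x$ fixes no cluster, because $\operatorname{dist}(z,z+x)=\operatorname{dist}(0,x)>n/8$.

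**Proposition 4.** *There are a $\Gamma$-invariant linear space $\mathcal K$ of codewords, of dimension $n$, and elements $g_1,\dots,g_\Delta\in\mathcal K$ with the following property. For every nonzero linear functional $\chi$ on $\mathcal K$, we have $\chi(\gamma g_i)\ne0$ for at least $n\Delta/64$ of the pairs $(\gamma,i)$.*

*Proof.* Let $R=\mathbb F[\Gamma]$. The words form the module $R^\Delta$. The left sides of (2) define a module homomorphism $R^\Delta\to R^{\Delta/2}$, whose kernel is the code. Since $p\nmid n$, Maschke's theorem shows that these modules are direct sums of simple modules. Each simple module occurs in the kernel at least $\Delta/2$ times as often as in $R$. The kernel therefore contains a copy of $R$. In other words, there is a codeword $g$ whose translates $hg$, $h\in\Gamma$, are linearly independent.

Let $\mathcal K$ be their span, and put

$$g_i=\sum_{h\in\Gamma}g(h,i)\,h^{-1}g.$$

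Given $\chi\neq0$, the codeword $z=\sum_h\chi(hg)\,hg$ is nonzero. Its entries are

$$z(\gamma,i)=\sum_h\chi(hg)\,g(h^{-1}\gamma,i)=\sum_{h}g(h,i)\,\chi(\gamma h^{-1}g)=\chi(\gamma g_i).$$

By Proposition 3, $z$ is nonzero on more than $n/8$ checks. Each of these contains more than $\Delta/4$ nonzero positions, and each position lies in two checks. So $z$ has more than $n\Delta/64$ nonzero entries. ■

Put $M=|\mathcal K|=p^n$. Let $\mathcal G$ be the group of maps $z\mapsto hz+x$ with $h\in\Gamma$ and $x\in\mathcal K$. It permutes both $\mathcal K$ and $\mathcal Z$. It acts unitarily on complex functions on $\mathcal Z$, with the usual inner product, by $(\pi\psi)(\zeta)=\psi(\pi^{-1}\zeta)$.

From now on we fix $\alpha\ge2$. The next proof follows the method of Alon, Lubotzky and Wigderson [1] for obtaining expanders from semidirect products.

**Proposition 5.** *There are an integer $q\le\alpha^{O(1)}$, depending only on $\alpha$, and a list $(\pi_\rho)_{\rho\in\mathbb Z_q}$ in $\mathcal G$, whose average $W=q^{-1}\sum_\rho\pi_\rho$ satisfies*

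$$\|W\psi\|\le\left(\frac1{4\alpha}+\sqrt{\frac LM}\right)\|\psi\|$$

*for every function $\psi$ supported on at most $L$ clusters.*

*Proof.* Let $\Pi$ be the average of all translations by elements of $\mathcal K$. It is an orthogonal projection and commutes with $\mathcal G$. For $x\in\mathcal K$, let $\Pi_x$ be the average of the translations by $ax$, $a\in\mathbb F$. Put $V=\Delta^{-1}\sum_i\Pi_{g_i}$. As an average of orthogonal projections, $V$ is self-adjoint with spectrum in $[0,1]$.

The joint eigenspaces of the translations are indexed by the linear functionals $\chi$ on $\mathcal K$. On the eigenspace of $\chi$, the operator $\Pi_x$ is $1$ if $\chi(x)=0$ and $0$ otherwise. The kernel of $\Pi$ is the sum of the eigenspaces with $\chi\ne0$.

Let $\psi_0\in\ker\Pi$ be $\Gamma$-invariant. Since $\gamma\Pi_x\gamma^{-1}=\Pi_{\gamma x}$, Proposition 4 gives

$$\|V\psi_0\|^2\le\langle V\psi_0,\psi_0\rangle=\frac1{n\Delta}\sum_{\gamma,i}\langle\Pi_{\gamma g_i}\psi_0,\psi_0\rangle\le\frac{63}{64}\|\psi_0\|^2.$$

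Write any $\psi\in\ker\Pi$ as $\psi_0+\psi_1$, where $\psi_0$ is its average under $\Gamma$. Then $\psi_0\in\ker\Pi$, and $\psi_1$ is orthogonal to the $\Gamma$-invariant vectors. By (1) and the Cauchy–Schwarz inequality,

$$\|VU\psi\|\le\sqrt{63/64}\,\|\psi_0\|+\|\psi_1\|/16\le\sqrt{253/256}\,\|\psi\|.$$

Let $m=O(\log\alpha)$ be the least integer with $(253/256)^{m/2}\le1/(4\alpha)$, and put $W=(VU)^m$. Expanding the product exhibits $W$ as the average of a list of $q=(p\Delta^2)^m$ elements of $\mathcal G$. Since $VU$ preserves $\ker\Pi$ and $\|W\|\le1$, every $\psi$ satisfies

$$\|W\psi\|\le\|\psi\|/(4\alpha)+\|\Pi\psi\|.$$

Finally, every orbit $O$ of the translations on $\mathcal Z$ has exactly $M$ elements. If $\psi$ is supported on at most $L$ clusters, then

$$\|\Pi\psi\|^2=\sum_O\frac1M\Big|\sum_{\zeta\in O}\psi(\zeta)\Big|^2\le\frac LM\|\psi\|^2.\qquad■$$

The terminals will inspect a word through a few checks at a time. Put

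$$r=\lceil4\alpha\rceil,\qquad t=\lceil256\ln(11r)\rceil.$$

The next statement is the standard existence result for dispersers; see Sipser [19].

**Proposition 6.** *There is a list of $rn$ tuples, each consisting of $t$ checks, such that any $n$ members of the list together contain all but at most $n/128$ of the checks.*

*Proof.* Choose all entries independently and uniformly. A given set of more than $n/128$ of the $2n$ checks is missed by $n$ given tuples with probability at most $e^{-tn/256}\le(11r)^{-n}$. There are at most $4^n$ sets of checks and $\binom{rn}{n}\le(er)^n$ choices of tuples. The probability of failure is at most $(4e/11)^n<1$. ■

We call the members of this list *windows*, and regard different places in the list as different windows. For a window $I$, let $z|_I\in\mathbb F^{t\Delta}$ consist of the restrictions of $z$ to the checks of $I$.

## 3. Network Generation

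We can now describe the network $G$. For each $\sigma\in\mathbb Z_q$, each window $I$ and each $w\in\{x|_I\mid x\in\mathcal K\}$, there is a supply terminal $a(\sigma,I,w)$ and a demand terminal $b(\sigma,I,w)$. Any number of isolated terminals may be added. The following procedure creates the arcs. The nodes $u,u',v,v'$ are transshipment nodes.

```
procedure BuildNetwork;
begin
  for all σ ∈ Z_q and all x ∈ K do begin
    add an arc u(σ,x) → u'(σ,x) of capacity 1;
    add an arc v(σ,x) → v'(σ,x) of capacity 1;
    for all windows I do begin
      add an uncapacitated arc a(σ,I,x|I) → u(σ,x);
      add an uncapacitated arc v'(σ,x) → b(σ,I,x|I);
    end;
    for all τ ∈ Z_q do
      add an uncapacitated arc u'(σ,x) → v(τ, π_{σ+τ}(x));
  end;
end;
```

The network is acyclic, and no path has more than two capacitated arcs. It has

$$N=4qM$$

transshipment nodes. The number of supply and demand terminals is at most $K_0n$, where $K_0=2qrp^{t\Delta}\le\alpha^{O(1)}$ depends only on $\alpha$.

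Let $S$ be the set of supply terminals. Let $S_\sigma$ contain those with first index $\sigma$, and $S_{\sigma I}$ those with first indices $\sigma,I$. Define $D$, $D_\tau$ and $D_{\tau J}$ in the same way for the demand terminals. We shall use only three properties of an approximation.

**Definition.** A network $H$ with the same terminals as $G$ is *admissible* if the following hold.

1. If a terminal reaches a different terminal in $H$, then the first is some $a(\sigma,I,w)$, the second is some $b(\tau,J,w')$, and there is an $x\in\mathcal K$ with $x|_I=w$ and $(\pi_{\sigma+\tau}x)|_J=w'$.
2. $\lambda_H(S_\sigma,D)\le\alpha M$ and $\lambda_H(S,D_\tau)\le\alpha M$ for all $\sigma,\tau$.
3. $\lambda_H(S_{\sigma I},D_{\tau J})\ge M$ for all $\sigma,\tau,I,J$.

**Proposition 7.** *Every $\alpha$-approximation of $G$ is admissible.*

*Proof.* Every path between distinct terminals of $G$ has the form

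$$a(\sigma,I,x|_I)\to u(\sigma,x)\to u'(\sigma,x)\to v(\tau,y)\to v'(\tau,y)\to b(\tau,J,y|_J),$$

with $y=\pi_{\sigma+\tau}x$. This gives condition 1 for $G$. The $M$ unit arcs leaving the nodes $u(\sigma,\cdot)$ separate $S_\sigma$ from $D$. The $M$ unit arcs leaving the nodes $v(\tau,\cdot)$ separate $S$ from $D_\tau$. So condition 2 holds in $G$ with $M$ in place of $\alpha M$.

For fixed $\sigma,\tau,I,J$, the $M$ displayed paths use distinct capacitated arcs, because $\pi_{\sigma+\tau}$ permutes $\mathcal K$. This gives condition 3 for $G$. Now apply Proposition 1. ■

**Definition.** A subset of $S_\sigma$ or of $D_\tau$ is *broad* if its terminals involve at least $n$ different windows. It *covers* the checks that occur in these windows.

A terminal with window $I$ and third index $w$ prescribes a value at every position belonging to a check of $I$. For each broad set $A$, we fix once and for all a word $z_A$. Where members of $A$ prescribe values, $z_A$ takes one of them, and elsewhere it is zero.

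**Proposition 8.** *Let $H$ be admissible. Let $A\subseteq S_\sigma$ and $B\subseteq D_\tau$ be broad, and suppose that every member of $A$ reaches every member of $B$ in $H$. Then $z_A$ and $z_B$ are near-codewords, and $[z_B]=\pi_{\sigma+\tau}[z_A]$.*

*Proof.* Write $\pi_{\sigma+\tau}z=hz+x_0$. Call a check $\kappa$ *shared* if $A$ covers $\kappa$ and $B$ covers $h\kappa$. By Proposition 6, all but at most $n/64$ checks are shared.

Let $(\gamma,i)$ be a position in a shared check $\kappa$. Suppose that a member of $A$ prescribes the value $\eta$ at $(\gamma,i)$ and a member of $B$ prescribes $\eta'$ at $(h\gamma,i)$. Condition 1 gives

$$\eta'=\eta+x_0(h\gamma,i).\tag{3}$$

There is at least one member of each kind. Hence all values prescribed by $A$ at $(\gamma,i)$ coincide, as do all values prescribed by $B$ at $(h\gamma,i)$.

It follows that $z_A|_\kappa$ agrees with any member of $A$ whose window contains $\kappa$. That member's values come from a codeword, so $z_A$ satisfies $\kappa$. In the same way $z_B$ satisfies $h\kappa$. Thus both words are near-codewords. By (3), the words $z_B$ and $\pi_{\sigma+\tau}z_A$ agree on $h\kappa$ for every shared $\kappa$, so their distance is at most $n/64$. ■

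## 4. Counting the Transshipment Nodes

We next show that an admissible network must be nearly as large as $G$.

**Proposition 9.** *Every admissible network $H$ has at least $M/(16\alpha^2q)$ transshipment nodes.*

*Proof.* For a node $v$ of $H$, put

$$A_\sigma(v)=B^*(v)\cap S_\sigma,\qquad B_\tau(v)=F^*(v)\cap D_\tau.$$

If $A_\sigma(v)$ is broad and its word is a near-codeword, let the label $\Lambda_\sigma(v)$ be the cluster of that word. Otherwise leave the label undefined. Define $\Lambda'_\tau(v)$ from $B_\tau(v)$ in the same way. Note that $\Lambda_\sigma(v)$ does not depend on $\tau$, and $\Lambda'_\tau(v)$ does not depend on $\sigma$.

Call $v$ *$(\sigma,\tau)$-rich* if both $A_\sigma(v)$ and $B_\tau(v)$ are broad. By Proposition 8, both labels of such a node are defined. Two lemmas relate the labels of different nodes.

**Lemma 10.** *If $(\sigma,\tau)$-rich nodes $v$ and $v'$ lie on a common directed path, in either order, then $\Lambda'_\tau(v')=\pi_{\sigma+\tau}\Lambda_\sigma(v)$.*

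*Proof.* If $v$ precedes or equals $v'$, apply Proposition 8 to $A_\sigma(v)$ and $B_\tau(v')$. If $v'$ precedes $v$, apply the case just proved to the pairs $(v',v')$, $(v',v)$ and $(v,v)$. This gives

$$\Lambda'_\tau(v')=\pi_{\sigma+\tau}\Lambda_\sigma(v')=\Lambda'_\tau(v)=\pi_{\sigma+\tau}\Lambda_\sigma(v).\qquad■$$

For each $\sigma$, fix the arc set $\Omega_\sigma$ of a minimum cut from $S_\sigma$ to $D$ in $H$. For each $\tau$, fix the arc set $\Omega'_\tau$ of a minimum cut from $S$ to $D_\tau$. Each has capacity at most $\alpha M$, by condition 2.

For a cluster $\zeta$, let $\mu_\sigma(\zeta)$ be the total capacity of the arcs of $\Omega_\sigma$ whose tail $v$ has $\Lambda_\sigma(v)=\zeta$. Let $\nu_\tau(\zeta)$ be the total capacity of the arcs of $\Omega'_\tau$ whose tail $v$ has $\Lambda'_\tau(v)=\zeta$.

**Lemma 11.** *For all $\sigma$ and $\tau$,*

$$\sum_{\zeta\in\mathcal Z}\min\{\mu_\sigma(\zeta),\ \nu_\tau(\pi_{\sigma+\tau}\zeta)\}\ge M/2.$$

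*Proof.* By condition 3, for each pair of windows $(I,J)$ there is a feasible flow of value $M$ from $S_{\sigma I}$ to $D_{\tau J}$. Write it as a sum of flows on paths, dropping any circuits. The average over all $(rn)^2$ pairs is a feasible flow of value $M$ on paths from $S_\sigma$ to $D_\tau$.

Let $e$ be an arc with tail $v$. If the flow for $(I,J)$ uses $e$, then $I$ occurs in $A_\sigma(v)$ and $J$ occurs in $B_\tau(v)$. If $v$ is not $(\sigma,\tau)$-rich, this holds for at most a fraction $1/r$ of the pairs. The averaged flow on $e$ is then at most $c(e)/r$.

Discard every path that uses an arc of $\Omega_\sigma\cup\Omega'_\tau$ whose tail is not $(\sigma,\tau)$-rich. The flow lost is at most $2\alpha M/r\le M/2$.

Each remaining path contains an arc of $\Omega_\sigma$ and an arc of $\Omega'_\tau$. Choose one of each, with tails $v$ and $v'$, and assign the path to the cluster $\zeta=\Lambda_\sigma(v)$. By Lemma 10, $\Lambda'_\tau(v')=\pi_{\sigma+\tau}\zeta$. Since the flow respects capacities, the total assigned to $\zeta$ is at most $\mu_\sigma(\zeta)$ and at most $\nu_\tau(\pi_{\sigma+\tau}\zeta)$. Summing over $\zeta$ proves the lemma. ■

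We return to Proposition 9. Put $\mu=\sum_\sigma\mu_\sigma$ and $\nu=\sum_\tau\nu_\tau$. Each has total mass at most $q\alpha M$, so $\|\sqrt\mu\|\,\|\sqrt\nu\|\le q\alpha M$. For each $\rho\in\mathbb Z_q$, Lemma 11 gives

$$\begin{aligned}
\langle\pi_\rho\sqrt\mu,\sqrt\nu\rangle
&=\sum_\zeta\sqrt{\mu(\zeta)\,\nu(\pi_\rho\zeta)}\ \ge\ \sum_\zeta\min\{\mu(\zeta),\nu(\pi_\rho\zeta)\}\\
&\ge\sum_\sigma\sum_\zeta\min\{\mu_\sigma(\zeta),\nu_{\rho-\sigma}(\pi_\rho\zeta)\}\ \ge\ qM/2.
\end{aligned}$$

Let $L$ be the number of clusters in the support of $\mu$. Averaging over $\rho$ and applying Proposition 5, we obtain

$$\frac{qM}2\le\langle W\sqrt\mu,\sqrt\nu\rangle\le\left(\frac1{4\alpha}+\sqrt{\frac LM}\right)q\alpha M.$$

Therefore $L\ge M/(16\alpha^2)$.

Each of these $L$ clusters equals $\Lambda_\sigma(v)$ for some $\sigma$ and some tail $v$ of an arc in $\Omega_\sigma$. Such a node is not in $D$, since it lies on the supply side of the cut. Nor is it any other terminal, since condition 1 would then give $A_\sigma(v)\subseteq\{v\}$, which is not broad. So $v$ is a transshipment node. One node has at most $q$ labels $\Lambda_\sigma(v)$, so there are at least $L/q$ transshipment nodes. This proves Proposition 9. ■

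It remains to choose the size of the group.

**Theorem 12.** *There is an absolute constant $C$ with the following property. For every real $\alpha\ge2$ and every integer $k\ge\alpha^C$, there is an acyclic directed network $G$ with $k$ terminals and $N$ transshipment nodes such that*

- *no path of $G$ contains more than two capacitated arcs;*
- *every $\alpha$-approximation of $G$ has at least $N/\alpha^C$ transshipment nodes;*
- $N/\alpha^C\ge2^{k/\alpha^C}$.

*Proof.* The numbers $q$ and $K_0$ depend only on $\alpha$ and are bounded by fixed powers of it. Choose an absolute constant $C$ so that, for all $\alpha\ge2$,

$$256K_0\le\alpha^{C/2}\qquad\text{and}\qquad64\alpha^2q^2\le\alpha^C.$$

Take the largest $j$ for which $n=168\cdot256^{j-1}$ satisfies $K_0n\le k$. Such a $j$ exists because $168K_0\le\alpha^C\le k$. Build $G$ as in Section 3, with enough isolated terminals to make their total $k$. By Propositions 7 and 9, every $\alpha$-approximation has at least

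$$\frac{M}{16\alpha^2q}=\frac N{64\alpha^2q^2}\ge\frac N{\alpha^C}$$

transshipment nodes.

By the maximality of $j$, we have $n>k/(256K_0)\ge k/\alpha^{C/2}\ge\alpha^{C/2}$. Since $p>24$,

$$N/\alpha^C\ge p^n/n^2\ge2^n\ge2^{k/\alpha^C}.\qquad■$$

**Corollary 13.** *Let $0<\delta<1$ and $k\ge2^{C/\delta}$. There is a directed network with $k$ terminals whose $k^{\delta/C}$-approximations all have at least $2^{k^{1-\delta}}$ transshipment nodes.*

*Proof.* Take $\alpha=k^{\delta/C}$ in Theorem 12. ■

Together with Proposition 2, this shows that the best factor one can guarantee for directed networks is $k^{\Theta(1)}$, whether one allows no transshipment nodes, polynomially many, or as many as $2^{k^{0.99}}$. For undirected networks, by contrast, a logarithmic factor is available with none [17].

## 5. Few Scenarios and Additive Errors

A stochastic program may have only a modest number of scenarios, and its user may not insist that zero flows remain exactly zero. The lower bound survives both relaxations.

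By a *scenario* we mean here a pair $(A,B)$ of disjoint sets of terminals. Supply is available at $A$, there is demand at $B$, and the second stage delivers as much as it can. The value of the scenario is $\lambda_G(A,B)$.

**Theorem 14.** *Let $\alpha\ge1$ and $k\ge(4\alpha)^C$. Let $G$ be the network of Theorem 12 built for the factor $4\alpha$, and put $\theta=\lambda_G(S,D)/k^3$. There is a list of at most $2k^2$ scenarios such that every network $H$ with the same terminals satisfying*

$$\lambda_G(A,B)-\theta\le\lambda_H(A,B)\le\alpha\lambda_G(A,B)+\theta$$

*on this list has at least $N/(4\alpha)^C\ge2^{k/(4\alpha)^C}$ transshipment nodes.*

*Proof.* List the $k(k-1)$ ordered pairs of single terminals, the $2q$ pairs in condition 2, and the $(qrn)^2$ pairs in condition 3. Since $2qrn\le k$, there are at most $2k^2$ in all. Also $\lambda_G(S,D)\le qM\le kM/2$, so $\theta\le M/(2k^2)$.

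For each pair of terminals with $\lambda_G(a,b)=0$, delete from $H$ the arcs of a minimum cut from $a$ to $b$. The deleted capacity is at most $k(k-1)\theta$, and the resulting network satisfies condition 1. The flows in condition 3 are still at least $M-k^2\theta\ge M/2$. Those in condition 2 are at most $\alpha M+\theta\le2\alpha M$.

After all capacities are doubled, the network is admissible for the factor $4\alpha$. It has the same nodes as $H$, so Proposition 9 and the estimates in the proof of Theorem 12 apply. ■

The values of these scenarios can be written down in space polynomial in $k$. The exponential size comes from requiring one network to realize them all, and our bounds do not apply to other ways of describing $P(G)$.

Two quantitative questions remain open. Our constant $C$ is very large, so the exponent in Corollary 13 is far from the exponent $2$ in Proposition 2. Also, for fixed $\alpha>1$, we do not know whether $2^{O(k)}$ nodes always suffice.
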